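# Proper Multiclass Losses: Scores, Simplices, and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of class probabilities from multiclass boosting predictors is revisited. A short proof is given of the theorem of Saberian and Vasconcelos that $\gamma-\phi$ losses are proper, including its explicit formula for the probabilities. The proof rests on one observation: scores cannot be optimal for a distribution that omits a class. If the linear system for the probabilities had a line of solutions, this line would meet the boundary of the probability simplex at such a distribution. This replaces the null space computations, diagonal dominance argument, and sign lemma of the original proof, with no loss of generality. Two conditions used implicitly in that proof are made explicit, and examples show that neither can be dropped.

**Keywords:** Multiclass Boosting, Proper Loss, Inverse Link, Codewords, Probability Simplex.

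## 1. Introduction

Boosting learns a predictor by minimizing the risk associated with a loss function. The loss is called proper when an optimal prediction determines the posterior class probabilities. For two classes, properness is checked by solving a scalar equation. For $M>2$ classes, this equation becomes a linear system, which must be shown to have a single solution.

Saberian and Vasconcelos (2019) settled this question for $\gamma-\phi$ losses, a family that contains multiclass versions of the exponential, logistic, and Savage losses. Their Theorem 7 expresses the probabilities through the inverse of an explicit matrix $\mathbf\Omega$. We take it as the main theorem of that paper, since it joins the theory of codewords to that of losses and has the longest proof. This proof passes through an auxiliary theorem, two lemmas, and the non-singularity of strictly diagonally dominant matrices.

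In this work, we give a direct proof in two steps. The first identifies the equation $\mathbf\Omega p=\mathbf e_1$ with the statement that the entries of $p$ sum to one and the class scores are stationary for the risk under $p$. In particular, the true posterior is a solution. The second notes that, if $\mathbf\Omega$ were singular, we could move the posterior along a null vector until some class had probability zero. The score of that class would then enter the risk only through the losses of the other classes. These all change in the same direction when the score is raised, so the scores could not be stationary.

Section 2 reviews earlier work and Section 3 fixes notation. The theorem is stated in Section 4, where its hypotheses are also examined. Section 5 applies it to codewords of maximum capacity, Section 6 compares proofs, and Section 7 concludes. The complete proof of the theorem is in Appendix A and depends on no other result of this paper.

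## 2. Related work

This section traces the sources of the theorem and of the ideas used to prove it.

### 2.1. Origins

The recovery of probabilities from the derivatives of a binary margin loss is treated by Reid and Williamson (2010). Williamson et al. (2016) study when a multiclass loss is the composition of a proper loss and a link. Zhang (2004) uses first-order optimality conditions to analyze pairwise comparison losses, which are the $\gamma-\phi$ losses with $\gamma(v)=v$. Simplex codewords appear in (Hill and Doucet, 2007; Saberian and Vasconcelos, 2011; Mroueh et al., 2012). The extremal property of the simplex behind them is classical (Rankin, 1955).

### 2.2. $\gamma-\phi$ losses

The closest work is (Saberian and Vasconcelos, 2019, Section 7.2 and Appendix G), which contains the only previous proof known to us of the theorem in its full generality. Wang and Scott (2023) study a different property of these losses, classification calibration. They show that it can fail when a strictly increasing $\gamma$ has a vanishing derivative, by joining two parabolas of different curvature. We borrow this device in Appendix B.1. Wang and Scott (2024) prove calibration for another family of margin losses, under assumptions that include strict convexity and twice differentiability. Neither is assumed here.

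### 2.3. Positive matrices

Moving a non-negative solution of a linear system along another solution until a coordinate vanishes is a standard device. It is the textbook way to show that the Perron eigenvector of a positive matrix is unique; see (MacCluer, 2000) for a survey of proofs of Perron's theorem. We claim no novelty for the device. Our contribution is to show that, applied to the risk as a function of the class scores, it proves the whole properness theorem.

## 3. Multiclass losses

We first recall the binary calculation that the theorem generalizes.

### 3.1. Binary classification

For a differentiable margin loss $\xi$ and class probabilities $\eta_1,\eta_2$, a prediction $f\in\mathbb R$ has conditional risk $\eta_1\xi(f)+\eta_2\xi(-f)$. A minimizer $f^*$ satisfies

$$\eta_1+\eta_2=1,\qquad -\eta_1\xi'(f^*)+\eta_2\xi'(-f^*)=0. \tag{1}$$

This system has determinant $\xi'(f^*)+\xi'(-f^*)$. Hence, it determines the probabilities whenever $\xi'$ is everywhere negative.

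### 3.2. Multiclass extensions

The following definitions are those of Saberian and Vasconcelos (2019). There are $M\ge2$ classes, whose codewords are the columns of $\mathbf Y=[y^1,\dots,y^M]\in\mathbb R^{d\times M}$. The codewords are *centered* if $\mathbf Y\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. A prediction $f\in\mathbb R^d$ has *scores*

$$u(f)=\tfrac12\mathbf Y^Tf,\qquad\text{i.e.}\qquad u^k=\tfrac12\langle y^k,f\rangle. \tag{2}$$

**Definition 1** *Let $\phi:\mathbb R\to(0,\infty)$ and $\gamma:(0,\infty)\to(0,\infty)$. The $\gamma-\phi$ loss of scores $u\in\mathbb R^M$ for class $l$ is*

$$L_l(u)=\gamma\Big(\sum_{j\ne l}\phi(u^l-u^j)\Big). \tag{3}$$

For any $p\in\mathbb R^M$, we write

$$r_p(u)=\sum_{l=1}^Mp_lL_l(u). \tag{4}$$

An example $x$ is fixed throughout, and $\eta$ denotes its vector of posterior probabilities, $\eta_l=P_{C|X}(l|x)$. The *conditional risk* of prediction $f$ is $R_\eta(f)=r_\eta(u(f))$.

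**Definition 2** *For differentiable $\gamma,\phi$ and $u=u(f)$, let $\pi_l=\gamma'\big(\sum_{j\ne l}\phi(u^l-u^j)\big)$. The matrix $\mathbf\Omega_f\in\mathbb R^{M\times M}$ has entries*

$$\mathbf\Omega_f(k,l)=\begin{cases}1&k=1,\\ -\pi_l\,\phi'(u^l-u^k)&k\ge2,\ l\ne k,\\ \pi_k\sum_{j\ne k}\phi'(u^k-u^j)&k\ge2,\ l=k.\end{cases} \tag{5}$$

## 4. Proper losses

In this section, we state the theorem and relate its hypotheses to those of the original.

### 4.1. Recovery of probabilities

Let $\mathbf e_1=[1,0,\dots,0]^T\in\mathbb R^M$. The following is Theorem 7 of Saberian and Vasconcelos (2019).

**Theorem 1** *Suppose that $Rank(\mathbf Y)=M$, or that $Rank(\mathbf Y)=M-1$ and the codewords are centered. Let $\gamma$ and $\phi$ be strictly monotonic and differentiable, and let $f^*$ be any minimizer of $R_\eta$. Then*

$$\mathbf\Omega_{f^*}\,\eta=\mathbf e_1. \tag{6}$$

*If $\gamma'$ and $\phi'$ do not vanish, then $\mathbf\Omega_{f^*}$ is invertible and*

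$$\eta=\mathbf\Omega_{f^*}^{-1}\,\mathbf e_1. \tag{7}$$

**Proof** See Appendix A. ■

Each of $\gamma$ and $\phi$ may be increasing or decreasing. The loss need not be convex, its derivatives need not be continuous, and the minimizer need not be unique. For $M=2$ and codewords $y^1=-y^2=1$, (6) reduces to (1) with $\xi=\gamma\circ\phi$.

### 4.2. The role of the hypotheses

Two conditions of Theorem 1 are absent from the printed statement of the original, but are used in its proof. Centering is introduced in Section 5.2 of that paper and invoked in its Appendix G.2, item 3. Strict monotonicity is taken to imply non-zero derivatives in its Appendix G.2, items 1 and 4, and in its Appendix G.3. The next result shows that the theorem is false without these conditions.

**Lemma 1** *The following statements hold.*

1. *For the centered codewords $y^1=-y^2=1$, there are strictly monotonic, continuously differentiable $\gamma,\phi$ such that $f=0$ minimizes $R_\eta$ for infinitely many $\eta$. Either one of $\gamma',\phi'$ can be chosen to have no zeros.*
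2. *For the exponential loss, there are distinct, uncentered, unit norm codewords of rank $M-1$ such that $f=0$ minimizes $R_\eta$ for infinitely many $\eta$.*

**Proof** See Appendix B. ■

In summary, Theorem 1 covers every case established by the original argument. Moreover, by (6), formula (7) holds whenever the inverse exists, even if the derivatives have zeros.

## 5. Optimal codewords

For completeness, we verify that the codewords recommended for boosting satisfy the hypothesis of Theorem 1.

**Definition 3** *The margin capacity of a set of centered, unit norm codewords is*

$$\mathcal C[\mathbf Y]=\min_k\ \max_{\|v\|=1}\ \min_{l\ne k}\ \tfrac12\langle y^k-y^l,v\rangle. \tag{8}$$

The following result is from (Saberian and Vasconcelos, 2019, Theorems 1–3). We keep their averaging argument and replace their recursion on the dimension by the classical Gram matrix computation.

**Theorem 2** *Centered, unit norm codewords satisfy $\mathcal C[\mathbf Y]\le\frac{M}{2(M-1)}$. Equality holds if and only if they form a regular simplex, i.e.*

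$$\langle y^k,y^l\rangle=-\frac1{M-1}\qquad\forall k\ne l. \tag{9}$$

*Such codewords have $Rank(\mathbf Y)=M-1$, and exist if and only if $d\ge M-1$.*

**Proof** See Appendix C. ■

Theorems 1 and 2 have the following immediate consequence.

**Corollary 1** *For codewords that meet the capacity bound, every $\gamma-\phi$ loss with strictly monotonic $\gamma,\phi$ of non-vanishing derivative is proper, and the probabilities are given by (7).*

This applies to the exponential loss ($\gamma(v)=v$, $\phi(v)=e^{-v}$), the logistic loss ($\gamma(v)=\log(1+v)$, $\phi(v)=e^{-2v}$), and the non-convex Savage loss ($\gamma(v)=v^2/(1+v)^2$, $\phi(v)=e^{-2v}$).

## 6. Comparison to previous proofs

Table 1 lists the components of the original proof and their counterparts in Appendix A.

**Table 1:** The two proofs. Numbers refer to (Saberian and Vasconcelos, 2019).

| Task | Original proof | This work |
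|---|---|---|
| Optimality equations | Gradient factored through three matrices (Theorem 6) | Partial derivatives in the scores |
| Removal of codewords | Comparison of null spaces (Lemma 3, items 1 and 3) | All scores are attained up to a shift |
| Uniqueness | Diagonal dominance of a submatrix (Lemma 3, item 4) | One derivative at one boundary point |
| Signs of the solution | Equations summed over negative coordinates (Lemma 4) | Not needed |

There are two natural ways to shorten the original proof. The first is to note that its sign lemma already implies uniqueness, so that diagonal dominance can be omitted. This still requires splitting the classes by sign, adding the equations of one part, and cancelling the resulting double sums. Appendix A inspects a single equation, whose terms all have the same sign.

The second is to read the optimality equations as the balance equations of a continuous-time Markov chain, with rate $|\pi_l\phi'(u^l-u^k)|$ from $l$ to $k$, and to quote the uniqueness of its stationary distribution. This only moves the work into the quoted theorem. Appendix A needs no Markov chain theory. In particular, it needs no existence argument, because the posterior $\eta$ is a non-negative solution from the start.

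## 7. Conclusion

We have shown that the properness of $\gamma-\phi$ losses follows from two facts. The distributions for which given scores are stationary form the intersection of an affine space with the probability simplex, and this intersection avoids the boundary of the simplex. If it is non-empty, the affine space must therefore be a single point. This gives both the invertibility of $\mathbf\Omega_{f^*}$ and the formula for the posterior probabilities.

## Appendix A. Proof of Theorem 1

Write $u=u(f^*)$, $\mathbf\Omega=\mathbf\Omega_{f^*}$, and $\partial_k=\partial/\partial u^k$.

*The posterior is a solution.* By the chain rule, $\mathbf\Omega(k,l)=\partial_kL_l(u)$ for $k\ge2$. Adding a constant to all scores leaves $r_p$ unchanged, so $\sum_{k=1}^M\partial_kr_p=0$. Hence, for every $p\in\mathbb R^M$,

$$\mathbf\Omega p=\mathbf e_1\quad\Longleftrightarrow\quad\sum_lp_l=1\ \text{ and }\ \nabla r_p(u)=0. \tag{10}$$

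By hypothesis, the range of $\mathbf Y^T$ is $\mathbb R^M$ or $\mathbf 1^\perp$. Every vector of $\mathbb R^M$ is thus, up to a multiple of $\mathbf 1$, the score vector of some prediction. It follows that $u$ minimizes $r_\eta$ over all of $\mathbb R^M$, and (10) gives $\mathbf\Omega\eta=\mathbf e_1$.

*There is no other solution.* Assume that $\gamma'$ and $\phi'$ do not vanish, and suppose that $\mathbf\Omega z=0$ for some $z\ne0$. By the first row of $\mathbf\Omega$, the entries of $z$ sum to zero, so one of them is negative. Hence, there is a largest $t\ge0$ for which $p=\eta+tz$ is non-negative, and for this $t$ some entry $p_k$ is zero. Since $\mathbf\Omega p=\mathbf e_1$, (10) gives $\sum_{l\ne k}p_l=1$ and

$$0=\partial_kr_p(u)=-\sum_{l\ne k}p_l\,\pi_l\,\phi'(u^l-u^k). \tag{11}$$

But the numbers $\pi_l\phi'(u^l-u^k)$ are non-zero and, by monotonicity, all of one sign. No weighted average of them can be zero. Therefore $\mathbf\Omega$ is invertible and (7) follows. ■

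## Appendix B. Proof of Lemma 1

### B.1. Vanishing derivatives

The function

$$\xi(v)=\begin{cases}1+2v^2&v\le0,\\ 1/(1+v^2)&v\ge0\end{cases} \tag{12}$$

is positive, strictly decreasing, and continuously differentiable. It can be written as $\gamma\circ\phi$ with $\gamma(s)=s$ and $\phi=\xi$, in which case $\gamma'$ has no zeros. It can also be written with $\gamma(s)=\xi(-\log s)$ and $\phi(v)=e^{-v}$, in which case $\phi'$ has no zeros. In both cases, $R_\eta(f)=\eta_1\xi(f)+\eta_2\xi(-f)$.

Let $\eta_1\in[1/3,2/3]$. For $f\ge0$, the inequality $1/(1+f^2)\ge1-f^2$ gives

$$R_\eta(f)\ge1+(2\eta_2-\eta_1)f^2\ge1=R_\eta(0). \tag{13}$$

The case $f\le0$ follows by exchanging the classes. Hence, $f=0$ is a minimizer for all these $\eta$. ■

### B.2. Uncentered codewords

Let $M=4$ and

$$\mathbf Y=\frac1{\sqrt2}\begin{bmatrix}1&0&-1&0\\0&1&0&-1\\1&1&1&1\end{bmatrix}, \tag{14}$$

which has rank 3 and columns of unit norm. For $\gamma(v)=v$ and $\phi(v)=e^{-v}$, the risk $R_\eta$ is convex and

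$$\nabla R_\eta(0)=-\frac12\sum_l\eta_l\sum_{j\ne l}(y^l-y^j)=-2\,\mathbf Y\big(\eta-\tfrac14\mathbf 1\big). \tag{15}$$

Since $\mathbf Yz=0$ for $z=[1,-1,1,-1]^T$, the prediction $f=0$ is a minimizer for every $\eta=\frac14\mathbf 1+tz$ with $|t|\le\frac14$. ■

## Appendix C. Proof of Theorem 2

Centering gives $\sum_{l\ne k}(y^k-y^l)=My^k$. Bounding a minimum by an average and applying the Cauchy–Schwarz inequality, we obtain, for any unit vector $v$,

$$\min_{l\ne k}\tfrac12\langle y^k-y^l,v\rangle\le\frac{M}{2(M-1)}\langle y^k,v\rangle\le\frac M{2(M-1)}. \tag{16}$$

Both inequalities are tight if and only if $v=y^k$ and $1-\langle y^l,y^k\rangle=\frac{M}{M-1}$ for all $l\ne k$. This proves the bound and shows that it is met exactly when (9) holds.

Let $\mathbf P=\mathbf I-\frac1M\mathbf 1\mathbf 1^T$ be the orthogonal projection onto $\mathbf 1^\perp$. For unit norm codewords, (9) is equivalent to

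$$\mathbf Y^T\mathbf Y=\frac M{M-1}\mathbf P. \tag{17}$$

This implies that $Rank(\mathbf Y)=M-1$, and thus $d\ge M-1$. Conversely, the columns of $\sqrt{M/(M-1)}\,\mathbf P$ are centered and have the Gram matrix of (17). They lie in $\mathbf 1^\perp$, which embeds linearly and isometrically in $\mathbb R^d$ whenever $d\ge M-1$. ■
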